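# Dense-Measurement Limits of Longitudinal Mediation Parameters for Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal natural direct and indirect effects under random interventions are functions of a likelihood that is factorized along a list of measurements. We ask whether they stop depending on that list as the measurements become dense, for diffusions observed without error at deterministic times. Suppose that treatment leaves a constant noise covariance unchanged and acts on a drift of linear growth, which may be nonlinear and path dependent. Every subsequential limit of the g-computation formula for a bounded or survival outcome then comes from a diffusion that mixes the two drifts through a matrix computed from the schedule and the covariance. The limit is free of the schedule for all such drifts and outcomes exactly when the mediator and covariate noises are uncorrelated. For one mediator and one covariate with correlated noise, we find all attainable matrices. They form an explicit three-dimensional convex body, and the two possible orders within a synchronous visit need not bracket the resulting effects. Finally, we consider bivariate Brownian arms with constant coefficients, a common correlation, and treatment-dependent volatilities. Below an explicit threshold the effects are bounded over all schedules, and at or above it they can diverge.

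## 1. Introduction

Wearable devices and electronic health records can follow a mediator and its confounders almost continuously, but rarely on a common clock. A trial might log blood pressure each morning and a marker of kidney function each evening, and then ask how much of the treatment effect on the marker passes through blood pressure. The total effect is the same whenever the intermediate measurements are taken. One would hope that its decomposition is nearly the same too, provided that they are taken often.

The random intervention parameters of Zheng and van der Laan (2017) factorize the likelihood along the list of measurements. They take the mediator factors from the control arm and all other factors from the treated arm. Wang et al. (2023) estimate these parameters by targeting the factors directly. They order each visit as covariates $R_t$, mediators $Z_t$, and further covariates $L_t$, and they propose continuous time as a next step. This raises a question that comes before estimation: *what do these parameters converge to as the measurements become dense?*

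The closest result that we know is due to Sun and Crawford (2023). They prove that a g-formula for the effect of a continuous-time treatment converges to its causal target, for a bivariate linear diffusion on a common equidistant grid. They leave nonlinear dynamics and irregular observation open. Aalen et al. (2016) warn that discrete sampling can distort direct and indirect effects. Le Bourdonnec, Valeri and Proust-Lima (2024) define mediation effects directly in continuous time, assuming that the mediator does not affect later confounders. Gui et al. (2026) let events occur in continuous time but keep mediators and confounders at fixed, ordered visits.

Related phenomena are known in finance. Hasbrouck (1995) bounds the variance attributable to one of several correlated prices by trying the Cholesky orderings, and Lien and Shrestha (2009) use a symmetric square root instead. Asynchronous sampling is also known to create spurious lead-lag relations (Mastromatteo, Marsili and Zoi, 2011). None of these works determines the limits of the mediation formula.

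This manuscript makes three contributions. First, under a constant noise covariance shared by the arms, we identify the limits along arbitrary deterministic schedules, in any dimension and with feedback and survival outcomes allowed. Second, for one mediator and one covariate, we determine exactly which limits occur. This question is modeled on the G-closure problem for composite materials (Milton, 2002). Third, in a bivariate Brownian model where treatment rescales the noise, we find the sharp threshold at which the formula becomes unstable. These are properties of the target parameter, so they affect every estimator that is consistent for it.

Section 2 sets up the data and the parameters. Sections 3, 4 and 5 give the three results in turn, and Section 6 discusses their use and their limitations. Proofs are collected in the appendices.

## 2. Data and Model

### 2.1. The Underlying Process

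Follow-up is the interval $[0,1]$, and a treatment $A\in\{0,1\}$ is randomized at baseline. We condition on baseline covariates and omit them. The process $X=(Z,L)$ takes values in $\mathbb R^d$ and starts at zero. Its coordinates are divided into mediators $Z$ and covariates $L$. Sections 3 and 4 use the following assumptions.

**(A1)** In arm $a$,
$$dX(t)=b^a(t,X)\,dt+\Sigma^{1/2}dB(t).$$
Here $B$ is a standard Brownian motion and $\Sigma$ is a constant positive definite matrix common to both arms. The drift is progressively measurable and satisfies $|b^a(t,x)|\le C(1+\sup_{t'\le t}|x(t')|)$.

**(A2)** An event time $T$ has hazard $\alpha^a(t,X)$ given $X$ and $A=a$. Either both hazards vanish, or both are progressively measurable and lie between two positive constants. The outcome $Y$ is bounded and is zero if $T\le1$. We write $\mu^a(X)=\mathbb E[Y\mid X,T>1,A=a]$.

The choice $\mu^a=1$ gives a survival outcome. Let $P^\circ$ be the law of $\Sigma^{1/2}B$. For a drift of linear growth the Girsanov exponential is a martingale (Karatzas and Shreve, 1991, Corollary 3.5.16). By the law of the diffusion we mean the law with this density relative to $P^\circ$.

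### 2.2. Schedules

A *schedule* $\mathcal S$ is a deterministic list of distinct pairs $(t_k,i_k)$, $k=1,\dots,N$, with $0<t_1\le\dots\le t_N\le1$. It prescribes that coordinate $i_k$ be measured at time $t_k$. Set $t_0=0$ and $t_{N+1}=1$. The data are
$$O=(A,\,Y_1,O_1,\,\dots,\,Y_N,O_N,\,Y_{N+1},\,Y).$$
Here $Y_k=\mathbb I\{T>t_k\}$, and $O_k=X^{i_k}(t_k)$ if $Y_k=1$, with $O_k=\varnothing$ otherwise. We write $k\in\mathcal Z$ when $i_k$ is a mediator coordinate.

The mesh $|\mathcal S|$ is the length of the longest open subinterval of $[0,1]$ on which some coordinate is not measured. A sequence $\mathcal S_n$ is *refining* if $|\mathcal S_n|\to0$. A schedule is *synchronous* if every coordinate is measured at every visit, always in the same order.

### 2.3. Target Parameters

Let $P^a_{\mathcal S}$ be the law of the nodes in arm $a$, factorized into conditional densities in the order above. Let $P^{1,0}_{\mathcal S}$ take its factors from $P^0_{\mathcal S}$ at the nodes $O_k$ with $k\in\mathcal Z$, and from $P^1_{\mathcal S}$ elsewhere. Define
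$$\Psi^{1,0}_{\mathcal S}=\mathbb E_{P^{1,0}_{\mathcal S}}Y,\qquad \Psi^{a,a}=\mathbb E[Y\mid A=a],$$
$$\mathrm{NIE}_{\mathcal S}=\Psi^{1,1}-\Psi^{1,0}_{\mathcal S},\qquad \mathrm{NDE}_{\mathcal S}=\Psi^{1,0}_{\mathcal S}-\Psi^{0,0}.$$
This is the g-computation formula of Wang et al. (2023) on the merged grid of measurement times. Values carried forward on that grid are degenerate nodes and drop out of the formula.

The sum of the two effects is free of $\mathcal S$, so we discuss only the NIE. A sampled diffusion need not satisfy the discrete-time mediator randomization assumption. We therefore study the statistical parameter, and compare its limits with causal quantities afterwards.

## 3. Limits under Dense Measurement

### 3.1. The Mediator Share of a Schedule

Write $w^{\otimes2}=ww^\top$. Under $P^\circ$, let $\xi_k$ be the residual of $X^{i_k}(t_k)$ given the earlier measurements, scaled to have variance one. The $\xi_k$ are independent standard normal variables. Put $\ell_k=\mathrm{cov}(X(1),\xi_k)$ and
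$$\hat X(t)=\sum_{t_k\le t}\ell_k\xi_k,\qquad V_{\mathcal S}(t)=\sum_{t_k\le t,\ k\in\mathcal Z}\ell_k^{\otimes2}.$$
Then $\hat X(t)$ is the conditional mean of $X(t)$ given the measurements up to time $t$. The matrix $V_{\mathcal S}(t)$ is the part of the noise covariance that is first revealed at mediator nodes. It is computed by the recursion of Kalman (1960).

> **Algorithm 1.** Start with $C=0$. For $k=1,\dots,N$:
> 1. Replace $C$ by $C+(t_k-t_{k-1})\Sigma$.
> 2. Let $\ell_k$ be column $i_k$ of $C$ divided by $\sqrt{C_{i_ki_k}}$.
> 3. Replace $C$ by $C-\ell_k^{\otimes2}$.

Comparison with the last measured values gives
$$\mathbb E^\circ|X(t)-\hat X(t)|^2\le|\mathcal S|\operatorname{tr}\Sigma,\qquad \sum_{t_k\le t}\ell_k^{\otimes2}=t\Sigma+O(|\mathcal S|).\tag{1}$$
Hence, for $t'\le t$,
$$0\preceq V_{\mathcal S}(t)-V_{\mathcal S}(t')\preceq(t-t')\Sigma+|\mathcal S|(\operatorname{tr}\Sigma)I.\tag{2}$$
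We say that a refining sequence has *share* $v$ if $V_{\mathcal S_n}(t)\to\int_0^tv(t')\,dt'$ uniformly in $t$. By (2) and the Arzelà–Ascoli argument, every refining sequence has a subsequence with a share, and $0\preceq v\preceq\Sigma$.

### 3.2. The Limiting Process

**Theorem 3.1 (Limit of the g-computation formula).** *Assume (A1) and (A2), and let $\mathcal S_n$ be refining with share $v$. Let $P_v$ be the law of the diffusion with noise covariance $\Sigma$ and drift*
$$b^v=b^1+v(t)\,\Sigma^{-1}(b^0-b^1).$$
*Then*
$$\Psi^{1,0}_{\mathcal S_n}\longrightarrow\Psi_v=\mathbb E_{P_v}\Big[\mu^1(X)\exp\Big\{-\int_0^1\alpha^1(t,X)\,dt\Big\}\Big].$$

The conditional densities of the nodes have no closed form, and their number diverges. The proof, in Appendix A, avoids expanding them one at a time. It approximates each arm as a whole and shows that the approximation survives the exchange of factors.

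For a set $J$ of coordinates, let $\Sigma^{|J}=\Sigma-\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\Sigma_{J\cdot}$, with $\Sigma^{|\emptyset}=\Sigma$.

**Corollary 3.2 (When the schedule matters).** *Assume (A1) and (A2).*

*(a) A refining synchronous sequence that lists a subset $R$ of the covariates, then $Z$, then the other covariates, has share $\Sigma^{|R}-\Sigma^{|R\cup Z}$.*

*(b) If $\Sigma_{ZL}=0$, every refining sequence has share $\mathrm{diag}(\Sigma_{ZZ},0)$, and $b^v=(b^0_Z,b^1_L)$.*

*(c) If $\Sigma_{ZL}\ne0$, there are constant drifts and an outcome for which two refining sequences give different limits. Moreover, no share gives $b^v=(b_Z^0,b_L^1)$ for all drifts.*

Suppose that the equations in (A1) are structural and the two noises are independent. Part (b) then says that every refining sequence recovers the effect of switching treatment off in the mediator equation alone.

Suppose instead that the mediator acts instantaneously, through a term $\Sigma_{LZ}\Sigma_{ZZ}^{-1}dZ$ in the covariate equation. The same intervention then has drift $b^v$ with $v=\Sigma-\Sigma^{|Z}$. It is recovered by synchronous visits that list the mediator first.

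## 4. The Range of the Limits

### 4.1. One Mediator and One Covariate

Let $d=2$ with correlated noise. After rescaling, and possibly changing a sign, we may take
$$\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<\rho<1,\qquad s=\sqrt{1-\rho^2},\qquad \vartheta=\frac{\rho}{1+s}.$$
Define the following set of symmetric matrices:
$$\mathcal V_\rho=\big\{v:\ 0\preceq v\preceq\Sigma,\ \ v_{22}\le\rho\,v_{12},\ \ (\Sigma-v)_{11}\le\rho\,(\Sigma-v)_{12}\big\}.$$

**Theorem 4.1 (All attainable shares).** *For this $\Sigma$, a measurable function $v$ is the share of some refining sequence if and only if $v(t)\in\mathcal V_\rho$ for almost every $t$. The set $\mathcal V_\rho$ is compact, convex and three-dimensional. Each of its interior points is attained by repeating a pattern of four measurements.*

*Under (A1) and (A2), the subsequential limits of $\mathrm{NIE}_{\mathcal S_n}$ over all refining sequences form the compact interval*
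$$\{\Psi^{1,1}-\Psi_v:\ v:[0,1]\to\mathcal V_\rho\text{ measurable}\}.$$

The proof is in Appendix B. The theorem also covers a scalar mediator with a panel of covariates that are always measured together. A linear change of the covariates makes the noise in all but one of them independent of the noise in the remaining pair. The shares are then those of Theorem 4.1 padded with zeros, with $\rho$ the multiple correlation.

The two synchronous orders have shares $(1,\rho)^{\otimes2}$ and $(s,0)^{\otimes2}$. Their mixtures fill only a segment of $\mathcal V_\rho$. A basic schedule outside this segment is the *alternating schedule* $\mathcal A_n$. It has $t_k=k/(2n)$ for $k\le 2n$, and measures $Z$ at odd $k$ and $L$ at even $k$. Its share is
$$\frac12\begin{pmatrix}1+s&\rho\\ \rho&1-s\end{pmatrix},\tag{3}$$
which is the outer square of the first column of $\Sigma^{1/2}$.

### 4.2. A Treatment That Does Not Change the Mediator

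**Proposition 4.2 (The two orders are not bounds).** *Let $\Sigma$ be as above, and let $b^0=0$ and $b^1=(0,\delta)$ with $\delta>0$. Suppose there are no events and that the outcome $Y=L(1)$ is one of the measured nodes. The total effect is $\delta$, and for every such schedule*
$$-\frac{1-s}{2s}\,\delta\le\mathrm{NIE}_{\mathcal S}\le0.$$
*Both synchronous orders give exactly zero, while $\mathrm{NIE}_{\mathcal A_n}$ converges to the lower bound.*

*Suppose instead that the schedule consists of $L(1)$ and the points of two independent Poisson processes of rate $n$, one for each coordinate. Then $\mathrm{NIE}_{\mathcal S}\le-0.11\rho^2\delta$ with probability tending to one.*

Here the mediator path has the same law in both arms. The correlation could arise from an instantaneous effect of $Z$ on $L$, from one of $L$ on $Z$, or from shared noise. None of these three linear mechanisms has an indirect effect. Yet with $\rho=0.8$, dense alternating measurements give a proportion mediated that tends to $-1/3$. The Poisson case shows that the discrepancy does not require a periodic design.

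### 4.3. Discarding Measurements

**Proposition 4.3 (Thinning).** *In any dimension, suppose that $v$ is the share of some refining sequence. Then every refining sequence $\mathcal S_n$ has sub-schedules $\mathcal S_n'\subset\mathcal S_n$ that are refining and have share $v$.*

Thus the whole interval in Theorem 4.1 can be approached within one sufficiently dense study, simply by deleting measurements. The same fact supplies a remedy. If the mediator is known to act instantaneously on the covariates, thinning to the share $\Sigma-\Sigma^{|Z}$ recovers the causal effect in the limit. Proposition 4.2 shows that keeping all measurements can fail to do so.

## 5. Treatments That Change the Noise

In (A1) the treatment changes the drift of $X$ but not its noise. We now let it change the volatilities, in the simplest model.

**(B1)** In arm $a$, $Z(t)=b_Z^at+\sigma_Z^aB_Z(t)$ and $L(t)=b_L^at+\sigma_L^aB_L(t)$. The coefficients are constants and the volatilities are positive. The standard Brownian motions $B_Z,B_L$ have the same correlation $\rho\in(0,1)$ in both arms. There are no events, and the outcome $Y=L(1)$ is the last node of the schedule.

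All conditional densities are positive, so the parameters are defined for every schedule. Put
$$\Delta=b^1-b^0,\qquad r_a=\frac{\sigma_L^a}{\sigma_Z^a},\qquad \kappa=\vartheta^2\,\frac{r_1}{r_0}=\frac{1-s}{1+s}\cdot\frac{r_1}{r_0}.$$

**Theorem 5.1 (Sharp stability threshold).** *Assume (B1).*

*(a) If $\kappa<1$, the second moment of $Y$ under $P^{1,0}_{\mathcal S}$ is bounded over all schedules. Hence so is $|\mathrm{NIE}_{\mathcal S}|$. In addition,*
$$\mathrm{NIE}_{\mathcal A_n}\longrightarrow\frac{r_1\vartheta\Delta_Z-\kappa\Delta_L}{1-\kappa}.$$

*(b) If $\kappa\ge1$, the variance of $Y$ under $P^{1,0}_{\mathcal A_n}$ tends to infinity. If also $\Delta\neq0$ and $\Delta_Z\Delta_L\le0$, then for some $c>0$ and all $n\ge2$,*
$$|\mathrm{NIE}_{\mathcal A_n}|\ge c\max(n,\ \kappa^n/n).$$
*More generally, $\mathrm{NIE}_{\mathcal A_n}$ is unbounded for every $\Delta$ outside one line through the origin.*

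The proof is in Appendix C. Each arm is a Brownian motion with drift, and the total effect is always $\Delta_L$. The instability comes from combining their factors. The two arms predict the unmeasured coordinate differently, and each new measurement passes this disagreement to the other coordinate. Along $\mathcal A_n$, the factor by which it is multiplied over one cycle tends to $\kappa$.

**Table 1.** Values of the two explicit constants.

| $\rho$ | 0.3 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|
| Limit of $\mathrm{NIE}_{\mathcal A_n}/\delta$ in Proposition 4.2 | −0.024 | −0.077 | −0.333 | −0.647 |
| Critical ratio $r_1/r_0$ in Theorem 5.1 | 42.4 | 13.9 | 4 | 2.55 |

## 6. Discussion

For diffusions with correlated noise, dense measurement does not select a single natural indirect effect. A continuous-time version of the parameter must specify how simultaneous fluctuations are attributed. The discrete-time formula makes that choice implicitly, through the schedule.

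This suggests a diagnostic under (A1). The covariance $\Sigma$ can be estimated from asynchronous data (Hayashi and Yoshida, 2005), and Algorithm 1 then shows which share an analysis is using. If that share differs from the one implied by the assumed mechanism, the measurements can be thinned before estimation.

Several questions remain open. We have not treated measurement error, state-dependent covariances, or visit times that respond to the subject's history. We do not know the set of shares when three or more correlated coordinates follow separate schedules. Theorem 5.1 does not cover treatments that change the correlation. Finally, our results concern the parameter, and efficient estimation along a growing grid requires separate work.

## Appendix A. The Limiting Process

The following criterion belongs to the theory of Hellinger processes (Kabanov, Liptser and Shiryaev, 1986). We include a proof.

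**Lemma A.1.** *Let $P,P'$ be equivalent laws of a finite list of nodes, with conditional densities $p_k,p_k'$. The laws and the list may depend on $n$. Put $\eta_k=1-\int\sqrt{p_kp_k'}$, which is a function of the earlier nodes, and $H(P,P')=\sum_k\eta_k$. Then $\mathrm{TV}(P,P')\to0$ if and only if $H(P,P')\to0$ in $P$-probability.*

*Proof.* Let $\Lambda=dP'/dP$. Successive conditioning gives
$$\mathbb E_P\Big[\sqrt\Lambda\Big/\prod_k(1-\eta_k)\Big]=1.\tag{4}$$
Hence $\mathbb E_P[\sqrt\Lambda\,H]\le1-\mathbb E_P\sqrt\Lambda\le\mathrm{TV}(P,P')$. If the distance tends to zero, then $\Lambda\to1$ in probability, and so $H\to0$ in probability.

Conversely, fix $\varepsilon\in(0,1)$. Let $P''$ use $p_k'$ as long as $\sum_{j\le k}\eta_j\le\varepsilon$, and $p_k$ afterwards. Applying (4) to $(P,P'')$ shows that their Hellinger affinity is at least $1-\varepsilon$. Thus $\mathrm{TV}(P,P'')\le\sqrt{2\varepsilon}$. Since $P'$ and $P''$ agree on $\{H\le\varepsilon\}$,
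$$\mathrm{TV}(P,P')\le\sqrt{2\varepsilon}+P''(H>\varepsilon)\le2\sqrt{2\varepsilon}+P(H>\varepsilon).\qquad\square$$

### Proof of Theorem 3.1

We first assume that there are no events. Write $\theta^a=\Sigma^{-1}b^a$, and let $\mathcal E$ denote the stochastic exponential at time one. The law of $X$ in arm $a$ has density $\Lambda^a=\mathcal E(\int\theta^a\cdot dX)$ relative to $P^\circ$. Let $c_k=0$ for $k\in\mathcal Z$ and $c_k=1$ otherwise.

*Step 1: the limiting density.* Take independent continuous centered Gaussian martingales $U^0,U^1$ with covariance rates $v$ and $\Sigma-v$. Then $X=U^0+U^1$ has law $P^\circ$. Define
$$W=\mathcal E\Big(\int\theta^0(t,X)\cdot dU^0+\int\theta^1(t,X)\cdot dU^1\Big).$$
The martingale $M=U^0-\int v\Sigma^{-1}dX$ is jointly Gaussian with $X$ and uncorrelated with it, so the two are independent. Substitution gives
$$W=\mathcal E\Big(\int\Sigma^{-1}b^v\cdot dX\Big)\,\mathcal E\Big(\int(\theta^0-\theta^1)\cdot dM\Big).$$
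Given $X$, the second factor has mean one. Since $b^v$ has linear growth,
$$\mathbb E[W\mid X]=dP_v/dP^\circ,\qquad \mathbb EW=1.\tag{5}$$

*Step 2: approximating the arms.* Choose simple processes
$$\theta^{a,m}(t,X)=\sum_jf_j^a\big(X(q_0),\dots,X(q_j)\big)\,\mathbb I\{q_j<t\le q_{j+1}\}$$
such that $\mathbb E^\circ\int|\theta^{a,m}-\theta^a|^2dt\to0$. The finite grid $(q_j)$ and the bounded continuous functions $f_j^a$ depend on $m$. Define $\Lambda^a_m$ and $W_m$ as above with these processes. By the Itô isometry, $\Lambda_m^a\to\Lambda^a$ and $W_m\to W$ in probability.

For the schedule $\mathcal S_n$, put $\nu_k^a=\ell_k\cdot\theta^{a,m}(t_k,\hat X)$. This depends only on nodes before $k$. Define
$$\tilde\Lambda^a_{n,m}=\prod_k\exp\{\nu_k^a\xi_k-\tfrac12(\nu_k^a)^2\},\qquad \tilde W_{n,m}=\prod_k\exp\{\nu_k^{c_k}\xi_k-\tfrac12(\nu_k^{c_k})^2\}.$$
The first is the density of a law $\tilde P^a$ under which $\xi_k$, given the past, is $N(\nu_k^a,1)$. The second is the density of the law $\tilde P^{1,0}$ that combines the factors of $\tilde P^0$ and $\tilde P^1$.

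Fix $m$. By (1), $\tilde\Lambda^a_{n,m}\to\Lambda_m^a$ in $P^\circ$-probability. The processes $U_n^c(t)=\sum_{t_k\le t,\,c_k=c}\ell_k\xi_k$, for $c=0,1$, are independent and Gaussian. Their covariances converge to those of $U^c$, and their sum is $\hat X$.

Now $\log\tilde W_{n,m}$ is a fixed continuous function of the values and covariance matrices of $U_n^0,U_n^1$ on the grid $(q_j)$. Together with (1) and tightness of $X$, this gives $(X,\tilde W_{n,m})\Rightarrow(X,W_m)$.

Both modes of convergence are metrizable. We may therefore let $m=m_n\to\infty$ so slowly that, dropping $m_n$ from the notation,
$$\tilde\Lambda_n^a\to\Lambda^a\ \text{in probability},\qquad (X,\tilde W_n)\Rightarrow(X,W).\tag{6}$$
These densities and their limits all have mean one, so the sequences are uniformly integrable. In particular $\tilde\Lambda_n^a\to\Lambda^a$ in $L^1(P^\circ)$. As laws of $(O_1,\dots,O_N)$, we obtain $\mathrm{TV}(\tilde P^a,P^a_{\mathcal S_n})\to0$.

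*Step 3: exchanging factors.* By Lemma A.1, $H(\tilde P^a,P^a_{\mathcal S_n})\to0$ in $\tilde P^a$-probability. This also holds in $P^\circ$-probability, because $\tilde\Lambda_n^a\to\Lambda^a>0$. It then holds in $\tilde P^{1,0}$-probability, because $\tilde W_n$ is uniformly integrable. Node by node,
$$H(\tilde P^{1,0},P^{1,0}_{\mathcal S_n})\le H(\tilde P^0,P^0_{\mathcal S_n})+H(\tilde P^1,P^1_{\mathcal S_n}).$$
A second application of the lemma gives $\mathrm{TV}(\tilde P^{1,0},P^{1,0}_{\mathcal S_n})\to0$.

*Step 4: the outcome.* Let $F_n=\mathbb E[Y\mid A=1,O_1,\dots,O_N]$. The interpolated measurements converge uniformly to $X$, and bounded continuous functions of $X$ are dense in $L^2$. Hence $F_n\to\mu^1(X)$ in $L^2$ in arm 1, and so also in $P^\circ$-probability. Step 3 and uniform integrability yield
$$\Psi^{1,0}_{\mathcal S_n}=\mathbb E^\circ[\tilde W_n\mu^1(X)]+o(1).$$
For continuous $\mu^1$, (6) shows that this tends to $\mathbb E[W\mu^1(X)]$. A bounded measurable $\mu^1$ can be approximated in $P^\circ$-probability by continuous functions with the same bound. Uniform integrability makes the resulting error small uniformly in $n$. By (5), the limit is $\Psi_v$.

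*Step 5: events.* Enlarge $P^\circ$ by an independent standard exponential variable $T$. Stop all integrals above at $T\wedge1$, and restrict the products to $t_k<T$. The density of the stopped data in arm $a$ is the stopped $\Lambda^a$ multiplied by
$$J(\alpha^a)=\alpha^a(T,X)^{\mathbb I\{T\le1\}}\exp\Big\{\int_0^{T\wedge1}(1-\alpha^a(t,X))\,dt\Big\}.$$
Multiply $W$ by $J(\alpha^1)$. By Step 1, its conditional mean given $(T,X)$ is the stopped density for drift $b^v$ and hazard $\alpha^1$. It therefore still has mean one.

Approximate $\alpha^a$ in $L^1(P^\circ\times dt)$ by simple processes $\alpha^{a,m}$ with the same bounds. Then $J(\alpha^{a,m})\to J(\alpha^a)$ in probability. Under $\tilde P^a$, give a subject at risk at node $Y_k$ the survival probability
$$\exp\{-\alpha^{a,m}(t_k,\hat X)(t_k-t_{k-1})\}.$$
For fixed $m$, the product of the likelihood ratios of these nodes tends to $J(\alpha^{a,m})$ in probability. Conditionally on $T$, the Gaussian products converge as in Step 2, with $T\wedge1$ added to the grid. Thus (6) holds with $(T,X)$ in place of $X$.

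Step 3 is unchanged. Step 4 applies with the limiting regression $\mathbb I\{T>1\}\mu^1(X)$. $\square$

### Proof of Corollary 3.2

(a) After a complete visit, $C=0$ in Algorithm 1. At the next visit, after a gap $h$, the mediator nodes reduce $C$ from $h\Sigma^{|R}$ to $h\Sigma^{|R\cup Z}$.

(b) Each $\ell_k$ is supported on the block, $Z$ or $L$, that contains $i_k$. The claim follows from (1).

(c) Apply (a). If all covariates come first, the covariate rows of $v\Sigma^{-1}$ vanish. If the mediators come first, those rows are $(\Sigma_{LZ}\Sigma_{ZZ}^{-1},0)\neq0$. For suitable constant drifts, some coordinate of $L(1)$ therefore has different means and the same variance under the two Gaussian limits. Take $Y$ to be a bounded, strictly increasing function of that coordinate.

Finally, $b^v=(b_Z^0,b_L^1)$ for all drifts would force $v=\mathrm{diag}(I,0)\Sigma$, which is not symmetric. $\square$

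## Appendix B. Attainable Shares

We first specialize Algorithm 1 to the setting of Section 4.1. Divide the schedule into *runs*, which are maximal blocks of consecutive measurements of one coordinate. For run $u$, define:

- $h_u$, the gap before its first node;
- $g_u$, the time from its first node to its last, and $\tau_u=h_u+g_u$;
- $x_u$, the error variance of the other coordinate at the end of the run, with $x_0=0$.

Write $\ell_k=\sqrt{p_k}\,(1,\beta_k)$, listing the measured coordinate first. At the first node of run $u$,
$$p_k=x_{u-1}+h_u,\qquad \beta_k=\gamma_u:=\frac{\rho h_u}{x_{u-1}+h_u}.\tag{7}$$
At its later nodes, $p_k=t_k-t_{k-1}$ and $\beta_k=\rho$. Consequently
$$x_u=h_u-\frac{\rho^2h_u^2}{x_{u-1}+h_u}+s^2g_u,\qquad s^2\tau_u\le x_u\le\tau_u.\tag{8}$$
As a function of $x_{u-1}\ge0$, the update in (8) is nondecreasing and has Lipschitz constant at most $\rho^2$.

### Proof of Theorem 4.1

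*Necessity.* Every $\beta_k$ lies in $[0,\rho]$. The increments of $V_{\mathcal S}$ therefore lie in the closed convex cone $\{v\succeq0:v_{22}\le\rho v_{12}\}$. The sums over covariate nodes lie in the same cone with the coordinates exchanged. Pass to the limit using (1), and differentiate.

*Interior points.* The set $\mathcal V_\rho$ is clearly compact and convex. Take the average of the two synchronous shares and add $\varepsilon\,\mathrm{diag}(1,-1)$. For small $\varepsilon>0$, the result satisfies every defining inequality strictly. Hence the interior consists of the strictly feasible points and is dense in $\mathcal V_\rho$.

Fix an interior point $v$. We use the classical two-atom representation of a moment matrix (Karlin and Studden, 1966). Subtract from $v$ the largest multiple of $(1,\rho)^{\otimes2}$ that leaves it positive semidefinite. The remainder is $w^{\otimes2}$ for some $w$, and
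$$w_2^2-\rho w_1w_2=v_{22}-\rho v_{12}<0.$$
Thus $w_2/w_1\in(0,\rho)$. Treating $\Sigma-v$ in the same way gives
$$v=p\,(1,\beta)^{\otimes2}+g\,(1,\rho)^{\otimes2},\qquad \Sigma-v=p'(\beta',1)^{\otimes2}+g'(\rho,1)^{\otimes2},\tag{9}$$
with $p,g,p',g'>0$ and $\beta,\beta'\in(0,\rho)$.

Set $h=p\beta/\rho$ and $h'=p'\beta'/\rho$, and add the two equations in (9). The off-diagonal entry gives $h+g+h'+g'=1$. The diagonal entries then give
$$p'-h'=h-\frac{\rho^2h^2}{p}+s^2g,\qquad p-h=h'-\frac{\rho^2h'^2}{p'}+s^2g'.\tag{10}$$

Consider the pattern of period one that measures $Z$ at times $h$ and $h+g$, and $L$ at times $h+g+h'$ and $1$. By (10), recursion (8) maps $p-h>0$ to $p'-h'$ over the mediator run, and back over the covariate run. On this periodic orbit, (7) and (9) show that each mediator run contributes exactly $v$.

Since (8) is a contraction, the contributions converge geometrically to $v$ from any starting value. The recursion is homogeneous under rescaling of time. Therefore $n$ copies of the pattern, each of length $1/n$, form a refining sequence with share $v$.

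*General shares.* For a step function with interior values, place $n$ copies of the appropriate pattern on each of its intervals. The starting value of $x$ on each interval is $O(1/n)$, so the same argument applies. Such step functions are dense in $L^1([0,1];\mathcal V_\rho)$. A diagonal choice proves sufficiency.

*The interval.* The description of the limits now follows from Theorem 3.1 by passing to subsequences. The set of limits is bounded, and it is closed by a diagonal argument. Along a segment of shares, $dP_v/dP^\circ$ is continuous in probability and has mean one. It is therefore continuous in $L^1$, and so the set of limits is connected. $\square$

For $\mathcal A_n$ we have $g_u=0$ and $h_u=h=1/(2n)$. By (8), $x_u/h$ increases to the fixed point $s$. Hence
$$\gamma_u\downarrow\vartheta\quad\text{as }u\to\infty,\tag{11}$$
and $\gamma_u$ does not depend on $n$. The share is $\frac12(1+s)(1,\vartheta)^{\otimes2}$, which is (3).

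### Proof of Proposition 4.2

Let $e=(0,1)^\top$. Since $L(1)$ is measured, $Y=e^\top\sum_k\ell_k\xi_k$. In arm $a$, the $\xi_k$ are independent with means $\ell_k^\top\Sigma^{-1}b^a$. With $w=(-\rho,1)^\top/s$, it follows from (7) that
$$\mathrm{NIE}_{\mathcal S}=\frac\delta s\,e^\top V_{\mathcal S}(1)\,w=-\frac{\delta\rho^2}{s^2}\sum_{\text{mediator runs }u}\frac{h_ux_{u-1}}{h_u+x_{u-1}}.\tag{12}$$
This is nonpositive. In a synchronous schedule each term has $h_u=0$ or $x_{u-1}=0$, so the sum vanishes.

Since $0\preceq V_{\mathcal S}(1)\preceq\Sigma$, polarization gives
$$4e^\top V_{\mathcal S}(1)w\ge-(e-w)^\top\Sigma(e-w)=-2(1-s).$$
The matrix (3) attains equality.

By (8) and (12), we also have
$$\mathrm{NIE}_{\mathcal S}\le-\delta\rho^2\sum_{\text{mediator runs }u\ge2}\frac{h_u\tau_{u-1}}{h_u+\tau_{u-1}}.$$
For Poisson times on the half-line, the pairs $(h_u,\tau_{u-1})$ in this sum are independent and identically distributed. Their entries are independent exponential variables with means $1/(2n)$ and $1/n$. Each term has expectation
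$$\frac2n\int_0^1\frac{y(1-y)}{1+y}\,dy=\frac{3-4\log2}{n}.$$
There are $(1+o_P(1))n/2$ mediator runs in $[0,1]$. The sum therefore converges in probability to $\frac32-2\log2>0.11$. $\square$

### Proof of Proposition 4.3

Fix a schedule $\mathcal T=((t_k,i_k):k\le N)$, and put $\varepsilon_n=2|\mathcal S_n|$. For large $n$, the intervals
$$\big(t_k-(N-k+1)\varepsilon_n,\ t_k-(N-k)\varepsilon_n\big),\qquad k=1,\dots,N,$$
are disjoint, correctly ordered, and contained in $(0,1)$. From the $k$th interval keep one measurement of coordinate $i_k$. This defines a sub-schedule $\mathcal S_n'$.

The nodes of $\mathcal T$ have a nonsingular covariance matrix, so the vectors $\ell_k$ are continuous in the measurement times. Hence $V_{\mathcal S_n'}\to V_{\mathcal T}$ in $L^1[0,1]$, and $|\mathcal S_n'|\to|\mathcal T|$.

Now let $\mathcal T$ move slowly along a refining sequence with share $v$. The resulting $L^1$ convergence is uniform by (2). $\square$

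## Appendix C. The Stability Threshold

We prove Theorem 5.1. Multiply $L$ by $(r_0r_1)^{-1/2}$. In the new units $r_1=\lambda$ and $r_0=1/\lambda$, where $\lambda\vartheta=\sqrt\kappa$. We keep the quantities $p_k,\beta_k,\gamma_u,x_u$ of Appendix B, computed for unit volatilities.

*Step 1: a recursion for the disagreement between arms.* Let $e_k^a$ be the residual of $O_k$ given the earlier nodes in arm $a$. It is an affine function of the nodes. With $c_k$ as in Appendix A, put
$$\epsilon_k=e_k^{c_k},\qquad d_k=e_k^{1-c_k}-e_k^{c_k}.$$
Under $P^{1,0}_{\mathcal S}$ the $\epsilon_k$ are independent centered normal variables. Their variances lie between two fixed positive multiples of $p_k$.

Let $k'$ be the previous node of the same coordinate, with $k'=0$ and $O_0=0$ if there is none. At a covariate node, the innovation representation in arm $a$ gives
$$O_k-O_{k'}=b_L^a(t_k-t_{k'})+e_k^a+r_a\sum_{k'<j<k}\beta_je_j^a.\tag{13}$$
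At a mediator node the same holds with $b_Z^a$ and $1/r_a$. These are identities between affine functions, so they also hold under $P^{1,0}_{\mathcal S}$.

Let $\delta_u=\Delta_L$ on covariate runs and $\delta_u=-\Delta_Z$ on mediator runs. Subtracting the identities for the two arms gives, for $k$ in run $u$,
$$d_k=\delta_u(t_k-t_{k'})+\sum_{k'<j<k}\beta_j\{(\lambda-\lambda^{-1})\epsilon_j+\lambda d_j\}.\tag{14}$$
The sum is empty except at the first node of a run. At that node write $d_k=D_u+\delta_uh_u$. Then $D_1=0$ and $D_{u+1}=\lambda\gamma_uD_u+F_u$, where
$$F_u=\delta_{u+1}\tau_u+\lambda\delta_u(\gamma_uh_u+\rho g_u)+(\lambda-\lambda^{-1})\sum_{j\text{ in run }u}\beta_j\epsilon_j.$$
The $F_u$ are independent. By (7), $|\mathbb EF_u|\le C\tau_u$ and $\mathrm{var}\,F_u\le C\tau_u$, with $C$ free of the schedule.

Sum (13) over the covariate nodes with $a=1$, and solve the recursion for $D_u$. This gives
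$$Y=b_L^1+\sum_{k\notin\mathcal Z}\epsilon_k+\lambda\sum_{k\in\mathcal Z}\beta_k\epsilon_k+\lambda\sum_{\text{mediator runs }u}\delta_u(\gamma_uh_u+\rho g_u)+\sum_wa_wF_w,\tag{15}$$
where
$$a_w=\sum_{\text{mediator runs }u>w}\ \prod_{w<i\le u}\lambda\gamma_i.$$

*Step 2: the case $\kappa<1$.* Since $\sum_kp_k\le2$ and $\sum_u\tau_u\le1$, all terms of (15) except the last are bounded in $L^2$ uniformly over schedules.

The main estimate is
$$\gamma_u^2\,x_{u-1}\le\vartheta^2x_u.\tag{16}$$
To prove it, write $x=x_{u-1}$ and $h=h_u$. By (8), $x_u\ge h(x+s^2h)/(x+h)$. It therefore suffices to show that $(1+s)^2hx\le(x+h)(x+s^2h)$. The difference between the two sides is $(x-sh)^2$.

Iterating (16) and using $s^2\tau_u\le x_u\le\tau_u$ gives
$$a_w\sqrt{\tau_w}\le s^{-1}\sum_{u>w}\kappa^{(u-w)/2}\sqrt{\tau_u}.$$
By Young's convolution inequality,
$$\sum_wa_w^2\tau_w\le s^{-2}(1-\sqrt\kappa)^{-2}.$$
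This bounds the variance of $\sum_wa_wF_w$. By Cauchy–Schwarz it also bounds the mean. The uniform second-moment bound follows.

Along $\mathcal A_n$, put $y_k=n\,\mathbb Ed_k$. By (14), $y_1=\delta_1/2$ and
$$y_k=\delta_k+\lambda\gamma_{k-1}y_{k-1}\qquad(k\ge2).$$
This sequence does not depend on $n$, and $\lambda\gamma_k\to\sqrt\kappa<1$ by (11). Its odd terms therefore converge to $(\sqrt\kappa\,\Delta_L-\Delta_Z)/(1-\kappa)$. By (13),
$$\mathrm{NIE}_{\mathcal A_n}=-\frac1n\sum_{k\text{ odd}}\lambda\gamma_ky_k\longrightarrow\frac{\sqrt\kappa\,\Delta_Z-\kappa\Delta_L}{1-\kappa}.$$
Restoring the original units proves (a).

*Step 3: the case $\kappa\ge1$.* Now $\lambda>1$. Along $\mathcal A_n$, (11) gives $\lambda\gamma_u\ge\sqrt\kappa\ge1$. Hence, for $n\ge2$,
$$a_w\ge(n-1)/2\quad\text{for }w\le n,\qquad a_1\ge\kappa^{n-1}.$$
All contributions to the coefficient of $\epsilon_w$ in (15) are nonnegative. That coefficient is thus at least $(\lambda-\lambda^{-1})\vartheta a_w$. Since $p_w\ge1/(2n)$, the variance of $Y$ is at least a constant multiple of $n^2$.

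If $\Delta_Z\Delta_L\le0$, the $\delta_u$ all have the same weak sign, so there is no cancellation in the mean of (15). It follows that
$$|\mathrm{NIE}_{\mathcal A_n}|\ge\frac{|\Delta_Z|+|\Delta_L|}{2n}\sum_wa_w,$$
which gives the stated lower bound.

Finally, $\mathrm{NIE}_{\mathcal A_n}$ is linear in $\Delta$. The vectors $\Delta$ for which it stays bounded form a subspace of $\mathbb R^2$, and the last display shows that this subspace is proper. $\square$
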